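# Near-Optimal Routes for Many Cost Functions: The Size–Stretch Trade-off for Common Spanners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A navigation platform with many customizations would like to keep one small subgraph that has good routes under all of them. When every pair of vertices must be served and only connectivity matters, this problem has a logarithmic approximation. We study the all-pairs problem with distances. Given $k$ cost functions on an $n$-vertex graph, the benchmark is the smallest subgraph that has stretch $t$ under each of them.

For every integer $L\ge1$ we find, in deterministic polynomial time, a subgraph whose size is within $O(Ln^{2/L}\log(nk))$ of the benchmark. In undirected graphs its stretch is $t^{O(L)}$. In directed graphs with positive lengths and fixed $t<2$, its stretch is $(t/(2-t))^{L+1}$. In particular, $(1+\epsilon)$-optimal routes become $(1+O(\epsilon L))$-optimal routes when $\epsilon L$ is small.

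Assuming the Projection Games Conjecture and $\mathsf{NP}\ne\mathsf{ZPP}$, we prove that for fixed $t>1$ the exponential dependence on $L$ is necessary. Under the same assumptions, stretch 2 is a threshold in directed graphs: for every fixed $t>2$, a polynomial loss in size or in stretch is unavoidable.

## 1 INTRODUCTION

Users of navigation platforms disagree about what makes a route good. Some minimize time, some avoid tolls, and some drive vehicles that are barred from certain roads. Keeping a separate routing structure for each preference is expensive. The paper *Extracting Small Subgraphs in Road Networks* [1] proposes instead to extract one small subgraph that contains a near-optimal route for each of $k$ cost functions.

Serving the functions separately can cost a factor of $k$ in size, so the goal is a guarantee that grows only with $\log k$. The authors of [1] give two such guarantees. The first serves all pairs of vertices, but only for cost functions with values $0$ and $\infty$, so it concerns connectivity alone. The second allows general costs, but it needs explicit lists of candidate routes. It also loses a factor that measures how much the routes of an optimal solution overlap, and this factor is large precisely when sharing edges is useful.

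This leaves open whether one can guarantee *near-optimal* routes with a logarithmic dependence on $k$. For arbitrary sets of origin-destination pairs there is little hope, since even connectivity for one directed pair is very hard to approximate [3]. We answer the question for the all-pairs problem.

### 1.1 Our Contributions

Each edge has a nonnegative size, unrelated to its lengths. Let $\mathsf{OPT}_t$ be the least total size of a subgraph with stretch $t$ under all $k$ functions.

- We first establish the limits, assuming the Projection Games Conjecture and $\mathsf{NP}\ne\mathsf{ZPP}$ (Theorem 4). There is $\gamma>0$ such that, for fixed $t>1$ and $L$, no polynomial-time algorithm achieves stretch $t^{L/2}$ with size $n^{\gamma/L}\mathsf{OPT}_t$. In directed graphs with fixed $t>2$, even a small polynomial loss in both criteria is ruled out.
- Our main result treats directed graphs with positive lengths and $t=1+\epsilon<2$ (Theorem 6). We obtain
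$$\text{stretch }\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{L+1}\quad\text{and size}\quad O\Big(\frac{Ln^{2/L}\log(nk)}{1-\epsilon}\Big)\mathsf{OPT}_{1+\epsilon}.$$
For constant $\delta\le1/2$ and $\epsilon\le\delta$, this gives stretch $1+O(\epsilon/\delta)$ with approximation ratio $O(n^\delta\log 2k)$. To our knowledge this is new even for $k=1$.
- In undirected graphs we allow every $t\ge1$, as well as zero lengths. We obtain stretch $t^{9L}$ and size $O(Ln^{2/L}\log(nk))\,\mathsf{OPT}_t$ (Theorem 9).

These results concern general graphs and general sizes. A planar network with unit sizes is already within a constant factor of the all-pairs optimum. The guarantees matter when sizes vary or when the graph is dense, as overlay graphs are.

### 1.2 Related Work

*Common spanning subgraphs.* The connectivity problem of [1] is also known as bulk-robust spanning tree. Adjiashvili, Stiller and Zenklusen [3] approximate it within $O(\log n+\log k)$, and Wolsey's greedy algorithm [19] gives $1+\ln k$. Neither controls distances.

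*Approximating spanners.* For one length function and no loss in stretch, Berman et al. [5] give an $O(\sqrt n\log n)$-approximation with unit sizes. For arbitrary sizes and polynomially bounded integer lengths, Dodis and Khanna [8] give $O(n\log n)$, and Grigorescu, Kumar and Lin [10] give $\tilde O(n^{4/5+\delta})$. Elkin and Peleg [9] prove hardness from Label Cover.

*Bicriteria guarantees.* Le et al. [14] approximate Euclidean $(1+\epsilon)$-spanners with a small loss in stretch. For one undirected metric, hop-constrained network design admits polylogarithmic losses in both criteria [11], which does not preserve near-optimality. Chalermsook et al. [6] study transitive-closure spanners. They give an $(n^{1/5+o(1)},n^{1/5+o(1)})$-approximation, prove polynomial bicriteria hardness under the Projection Games Conjecture, and ask for bicriteria algorithms for general spanners. Their hardness uses one length function and a growing stretch parameter. Ours uses many functions and holds for each constant $t>2$.

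*Borrowed techniques.* Our relaxation, and the use of a rounding algorithm as its separation oracle, follow the antispanner method of [5]. Lemma 7 processes pairs in the order of Knuth's generalization of Dijkstra's algorithm [13]. Our undirected algorithm combines clustering in the style of Baswana and Sen [4] with facility-location filtering [18]. Recursive series-parallel hardness constructions appear in [12]. The term *via vertex* comes from alternative routes [2]. The main new ingredient is Lemma 8.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple graph, directed or undirected, with $n\ge2$ vertices. Each edge has an integer *size* $c(e)\ge0$. The cost functions $\ell_1,\dots,\ell_k$ give each edge a *length* in $\mathbb Q_{\ge0}\cup\{\infty\}$. The phrase "positive lengths" allows the value $\infty$. For $H\subseteq E$, let $d^j_H$ denote distance in $(V,H)$ under $\ell_j$. The parameter $t\ge1$ is rational.

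**Definition 1 (CommonSpanner problem).** *A set $H\subseteq E$ is a common $t$-spanner if $d^j_H(u,v)\le t\,d^j_E(u,v)$ for all $j\in[k]$ and $u,v\in V$. The objective is to minimize $c(H)$. The optimum is denoted by $\mathsf{OPT}_t$.*

Undirected graphs with unit sizes and lengths in $\{0,\infty\}$ give the CommonSpanningSubgraph problem of [1]. When we work with one function, we drop the index $j$ and ignore edges of infinite length.

**Routes and blocking sets.** A *route* for an edge $e=(u,v)$ is a $u$–$v$ walk of length at most $t\ell(e)$. By concatenation, $H$ is a common $t$-spanner exactly when it contains a route for every edge under every function. A set $F\subseteq E$ is *blocking* if, for some function and some edge, it meets every route.

For $x\in[0,1]^E$, the *mass* of $F$ is $x(F)=\sum_{f\in F}x_f$, and $c(x)=\sum_fc(f)x_f$. We call $x$ *feasible* if every blocking set has mass at least 1. The indicator vector of a common $t$-spanner is feasible. We use feasibility only in this form:

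$$\text{if }x(F)<1,\text{ then every edge has a route that avoids }F.\tag{1}$$

Each instance of (1) can be tested by a shortest-path computation.

**Rounding tools.** The first tool is the greedy set cover bound against the fractional optimum [7], applied to $\alpha x$.

**Lemma 2.** *Given $M\ge1$ edge sets, each of mass at least $1/\alpha$, we can find in polynomial time a set of size at most $\alpha(1+\ln M)c(x)$ that meets all of them.*

The second tool removes the need to solve the relaxation.

**Lemma 3.** *Suppose a polynomial-time procedure, given any rational $x\in[0,1]^E$, returns either a blocking set of mass below 1 or a common $\tau$-spanner of size at most $\Gamma c(x)$. Then a common $\tau$-spanner of size at most $\Gamma\,\mathsf{OPT}_t$ can be found in polynomial time.*

*Proof.* For an integer $B$, run the ellipsoid method on the polytope of feasible $x$ with $c(x)\le B$. Pass each queried point of $[0,1]^E$ with $c(x)\le B$ to the procedure. Either some call returns a spanner of size at most $\Gamma B$, or the method proves that the polytope is empty. The latter cannot happen for $B\ge\mathsf{OPT}_t$. Binary search therefore finds a successful $B\le\mathsf{OPT}_t$. □

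**Label Cover.** An instance consists of a biregular bipartite graph on $U\cup W$, an alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. The *value* is the largest fraction of edges that one labeling satisfies. Random labels show that it is at least $1/|\Sigma|$.

We use the Projection Games Conjecture (PGC) [15] in the following form: for some $\gamma_0>0$, it is NP-hard to distinguish value 1 from value at most $N^{-\gamma_0}$ on instances of size $N$. Biregularity is a standard normalization [15, 16].

## 3 THEORETICAL RESULTS

### 3.1 Hardness of the Trade-off

**Theorem 4.** *Assume PGC and $\mathsf{NP}\neq\mathsf{ZPP}$. The following hold even with unit sizes, positive lengths and $k\le n^2$.*

*(a) There is $\gamma>0$ such that, for all fixed $t>1$ and $L\ge1$, no polynomial-time algorithm always finds a common $t^{L/2}$-spanner of size at most $n^{\gamma/L}\mathsf{OPT}_t$. This holds for undirected graphs and for directed graphs.*

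*(b) For every fixed $t>2$ there is $\gamma>0$ such that no polynomial-time algorithm always finds a common $n^\gamma$-spanner of size at most $n^\gamma\mathsf{OPT}_t$ in directed graphs.*

We use one construction, undirected for (a) and directed for (b). Choose rationals $t'\in(1,t)$ and $\mu\in(0,1/10)$ such that

$$\rho:=(1-10\mu)t'>\sqrt t\ \text{ in (a)},\qquad \rho:=(1-10\mu)t'/2>1\ \text{ in (b)}.$$

Take a Label Cover instance of size $N$. Let $h$ be the least even integer with $e^{-\mu^2h}\le\mu/N$ in (a), and with $e^{-\mu^2h}\le\mu$ in (b).

**The skeleton.** A *gadget* has two terminals $p,p'$, a depth, and a nominal length $\nu$. At depth 0 it is one edge of length $\nu$. At positive depth it has vertices $z(b,r)$ for $b\in\Sigma$ and $0\le r\le h$, where $z(b,0)=p$ and $z(b,h)=p'$. We call $b$ a *lane* and $r\in[h]$ a *slot*. Its subgadgets have depth one less and nominal length $\nu'=t'\nu/h$.

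- In (a), every pair $z(b,r-1),z(b,r)$ is the terminal pair of its own subgadget.
- In (b), slot $r$ has a single subgadget, with new terminals $p_r,p'_r$. For every $b$ there are arcs $z(b,r-1)\to p_r$ and $p'_r\to z(b,r)$ of length 0.

The *skeleton* is a gadget of depth $L$ and nominal length 1. Let $M$ be its total number of vertices, edges and slots.

**Items and wires.** Put $q=\lceil5NM^2/\mu\rceil$. For each $(u,a)\in U\times\Sigma$, add a complete bipartite graph with $q$ new vertices on each side, directed from left to right in (b). Its edges are the *items* $(u,a,i,i')$, where $i,i'\in[q]$. Join every new vertex to every skeleton vertex by a *wire*, in both directions in (b). The number of edges that are not items is at most $M+4M|U||\Sigma|q\le|U|q^2$.

**A random length function.** Skeleton edges keep their lengths. Items and wires have infinite length, except as follows.

Each gadget of positive depth picks a uniform $w\in W$. Each of its slots $r$ then picks a uniform Label Cover edge $uw$ and a uniform pair $(i,i')$. For every $a\in\Sigma$, the item $(u,a,i,i')$ receives length $\nu'$. With $b=\pi_{uw}(a)$, the wires between its left end and $z(b,r-1)$ receive length 0, as do the wires between its right end and $z(b,r)$.

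One further uniformly random item, the *top item*, receives length 1. It is attached in the same way to the terminals of the skeleton.

If two of these choices use the same $i$ or the same $i'$, we set all lengths to $\infty$. This *collision* has probability at most $M^2/q\le\mu$.

Finally, replace every zero length by $(t-t')\nu_{\min}/n$, where $\nu_{\min}$ is the least nominal length. The instance consists of $k=|E|+1$ independent such functions. Put $B=2|U|q^2$.

**Lemma 5.** *If the Label Cover instance has value 1, then $\mathsf{OPT}_t\le B$. If it has value at most $s\le\mu^2$, then with probability at least $1/2$, every subgraph with at most $\mu^3B/(2\sqrt s)$ edges has stretch at least $\rho^L$ under some function.*

The proof is in Appendix A.

*Proof of Theorem 4.* Take $s=N^{-\gamma_0}$ and $N$ large. In (a), $h=O(\log N)$, so $n\le N^{O(L)}$ with an absolute constant in the exponent. The gap $\mu^3/(2\sqrt s)$ then exceeds $n^{\gamma/L}$ for a suitable $\gamma$, and $\rho^L>t^{L/2}$. Replacing every edge by two opposite arcs gives the directed case and changes the gap by a factor of at most 2.

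In (b), $h$ is constant, so $n\le2^{O(L)}N^{O(1)}$. With $L=\lceil\log N\rceil$, both the gap and $\rho^L$ are $n^{\Omega(1)}$.

In either case, run the supposed algorithm and accept if its output has at most $\mu^3B/(2\sqrt s)$ edges. We always accept value 1, and we reject value at most $s$ with probability at least $1/2$. Thus $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. □

Without PGC, one can take $s$ to be any positive constant [17]. So $\mathsf{NP}\ne\mathsf{ZPP}$ alone rules out constant stretch with a constant approximation ratio, for every fixed $t>1$.

### 3.2 Near-Optimal Routes in Directed Graphs

**Theorem 6.** *Let $G$ be directed with positive lengths, let $1\le t<2$, and let $L\ge1$ be an integer. In deterministic time polynomial in the input and $L$, we can find a common $\big(\frac t{2-t}\big)^{L+1}$-spanner of size $O\big(\frac{Ln^{2/L}\log(nk)}{2-t}\big)\mathsf{OPT}_t$.*

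Set

$$\theta=\frac t2,\qquad\kappa=\frac{\theta}{1-\theta}=\frac t{2-t},\qquad\beta=\lfloor n^{1/L}\rfloor+1,\qquad\alpha=2L(\beta+2)^2(\kappa+1).$$

Then $\kappa\ge t\ge1$, $\beta^L>n$, and

$$\theta(1+1/\kappa)=1.\tag{2}$$

An edge $f$ on a route for $e$ is *long* if $\ell(f)>\theta\ell(e)$, and *short* otherwise. Let $\mathrm{Long}(e)$ be the set of long edges on routes for $e$.

---

**Algorithm 1:** ViaRounding$(x)$

1. For every function and every edge $e$, record $\mathrm{Long}(e)$ if its mass is at least $1/2$.
2. Use Lemma 2 to find $H_1$ meeting all these sets.
3. For every function, compute the sets given by Lemma 7 below.
4. Use Lemma 2 to find $H_2$ meeting all these sets.
5. Return $H_1\cup H_2$.

---

The functions interact only through the two hitting set instances. This is why $k$ enters only logarithmically. For the analysis, fix one function $\ell$.

Given $D:V\times V\to[0,\infty]$, call an edge $f=(a,b)$ a *shortcut* for the pair $(y,z)$ if

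$$D(y,a)+\ell(f)+D(b,z)<D(y,z).$$

We first build an upper bound on the output's distances that has few shortcuts.

**Lemma 7.** *In polynomial time we can compute a function $D$ and at most $n^2$ edge sets, each of mass at least $1/\alpha$, such that:*

1. *$D$ vanishes on the diagonal and obeys the triangle inequality, and $D(a,b)\le\ell(f)$ for each $f=(a,b)\in H_1$.*
2. *The shortcuts for any one pair have mass below $1/\alpha$.*
3. *Every $H\supseteq H_1$ that meets all the sets satisfies $d_H\le D$.*

*Proof.* Maintain an auxiliary digraph, initially $H_1$, and let $D$ be its distance function. Define

$$S(y,z,q)=\{f=(a,b)\in E:\ D(y,a)+\ell(f)+D(b,z)\le q\}.$$

Call $(y,z,q)$ *violating* if $q<D(y,z)$ and $S(y,z,q)$ has mass at least $1/\alpha$. While a violating triple exists, choose one with least $q$, record $S(y,z,q)$, and add an auxiliary arc $(y,z)$ of length $q$. Properties 1 and 2 hold on termination.

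Property 3 holds by induction on the steps. If $d_H\le D$ and $H$ meets $S(y,z,q)$, then $d_H(y,z)\le q$, so the new arc preserves $d_H\le D$.

Adding an arc of length $q$ neither changes nor creates a distance below $q$. Hence a triple with value below $q$ that is violating after the step was violating before it. The chosen values are therefore nondecreasing. Once a pair is processed, its distance is at most every later value, so it is never processed again. There are thus at most $n^2$ steps. Each new length is a sum of fewer than $2n$ earlier ones, so bit lengths stay polynomial. □

It remains to bound $D$. Replacing each edge recursively by a route could lose a factor $t$ at every length scale. To limit the loss, we attach to each edge a set of *via vertices* through which it can be bypassed cheaply.

If the via sets on the routes for $e$ have a large union, then $e$ receives a via set that is $\beta$ times larger. We pay a factor $\kappa$ for this, and it can happen fewer than $L$ times. If the union is small, then many routes share the same via vertices. Property 2 then lets us charge alternate edges only their true length, and this saving cancels the factor $t<2$.

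For $e=(u,v)$, write $D(e)=D(u,v)$ and $D(e\mid y)=D(u,y)+D(y,v)$. Put $w_\lambda=\kappa^{\lambda+2}$.

**Lemma 8.** *If $x$ is feasible, then every edge $e$ has a level $\lambda\in\{0,\dots,L-1\}$ and a set $Y(e)$ of exactly $\beta^\lambda$ vertices such that*

$$\text{(i)}\ \ \mathbb E_{y\in Y(e)}D(e\mid y)\le w_\lambda\ell(e),\qquad\text{(ii)}\ \ \max_{y\in Y(e)}D(e\mid y)\le\kappa w_\lambda\ell(e),$$

*where the expectation is uniform. In particular, $D(e)\le w_\lambda\ell(e)\le\kappa^{L+1}\ell(e)$.*

*Proof.* The last assertion follows from (i) and the triangle inequality. The bound $\lambda<L$ is automatic, since $\beta^\lambda\le n$.

We process the edges by increasing length. Consider $e=(u,v)$, and scale so that $\ell(e)=1$. Routes then have length at most $2\theta$. Short edges have length at most $\theta<1$, so they already have levels and via sets. Repeated occurrences of an edge on a walk are treated separately.

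**Case 1: $x(\mathrm{Long}(e))\ge1/2$.** Some route contains a long edge $f\in H_1$. The rest of this route has length $r\le2\theta-\ell(f)<\theta$, so it consists of short edges.

If the rest is empty, give $e$ level 0 and put $Y(e)=\{u\}$. This works because $D(e)\le t\le w_0$.

Otherwise, let $g$ be an edge of highest level $\lambda$ in the rest. Give $e$ level $\lambda$ and put $Y(e)=Y(g)$. For $y\in Y(g)$,

$$D(e\mid y)\le\ell(f)+D(g\mid y)+w_\lambda(r-\ell(g)).$$

For any $w\ge\kappa$, equation (2) gives

$$(2\theta-r)+wr\le\theta(1+w)\le w.$$

Taking $w=w_\lambda$ proves (i), and taking $w=\kappa w_\lambda$ proves (ii).

**Case 2: $x(\mathrm{Long}(e))<1/2$.** Start with $F=\mathrm{Long}(e)$, and call a route for $e$ *live* if it avoids $F$. We will enlarge $F$ while keeping its mass below 1. By (1), live routes then always exist, and all their edges are short.

Let $\lambda$ be the highest level of an edge on a live route. Let $Z$ be the union of $Y(g)$ over all level-$\lambda$ edges $g$ on live routes. For such a $g$ and any $y\in Y(g)$, following a live route through $g$ gives

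$$D(e\mid y)\le w_\lambda(2\theta-\ell(g))+\kappa w_\lambda\ell(g)\le\theta(1+\kappa)w_\lambda=\kappa w_\lambda.\tag{3}$$

*A large union.* If $|Z|\ge\beta^{\lambda+1}$, give $e$ level $\lambda+1$ and let $Y(e)$ be any $\beta^{\lambda+1}$ vertices of $Z$. Since $\kappa w_\lambda=w_{\lambda+1}$, both conditions follow from (3), and we are done.

*A small union.* Otherwise, define

$$\omega(y)=\beta^{-\lambda}\mathbf 1[y\in Z]+\mathbf 1[y=u]+\mathbf 1[y=v].$$

The total weight is at most $\beta+2$. The *load* of an edge is the sum of $\omega(y)\omega(z)$ over the pairs $(y,z)$ for which it is a shortcut. By property 2,

$$\sum_fx_f\,\mathrm{load}(f)\le\frac{(\beta+2)^2}{\alpha}=\frac1{2L(\kappa+1)}.$$

Add to $F$ all edges with load above $1/(\kappa+1)$. Their mass is at most $1/(2L)$.

If no live route now contains a level-$\lambda$ edge, recompute $\lambda$ and $Z$ and repeat the test on $|Z|$. Each repetition lowers $\lambda$. So $F$ is enlarged at most $L$ times, and its mass stays below 1.

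We may therefore assume that some live route $P$ has highest level exactly $\lambda$, and that all its edges have load at most $1/(\kappa+1)$.

*Saving alternate edges.* List the level-$\lambda$ edges of $P$ in order. If there is only one, *keep* it. Otherwise keep either the odd-numbered or the even-numbered ones, whichever have smaller total length. In both cases:

- there are $p\ge1$ kept edges $g_1,\dots,g_p$, and their total length $r$ is at most $\theta$;
- deleting them splits $P$ into $p+1$ possibly empty *gaps*, each with at most one level-$\lambda$ edge.

Choose $y_i\in Y(g_i)$ independently and uniformly, and put $y_0=u$ and $y_{p+1}=v$. Let the gap between $y_i$ and $y_{i+1}$ run from $a$ to $b$. The triangle inequality gives

$$D(y_i,y_{i+1})\le D(y_i,a)+\sum_{f\text{ in the gap}}D(f)+D(b,y_{i+1}).\tag{4}$$

An edge $f$ of level below $\lambda$ contributes at most $(w_\lambda/\kappa)\ell(f)$ to (4).

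Suppose the gap contains a level-$\lambda$ edge $g$. If $g$ is not a shortcut for $(y_i,y_{i+1})$, then (4) remains true with $\ell(g)$ in place of $D(g)$. The vertices $y_i$ and $y_{i+1}$ are independent, and both distributions are pointwise at most $\omega$. So $g$ is a shortcut with probability at most its load, which is at most $1/(\kappa+1)$. Its expected contribution is therefore at most

$$\frac{\kappa+w_\lambda}{\kappa+1}\,\ell(g)\le\frac{w_\lambda}{\kappa}\,\ell(g),$$

where we used $w_\lambda\ge\kappa^2$.

Now sum over the gaps. The end terms of (4) add up to $\sum_iD(g_i\mid y_i)$, whose expectation is at most $w_\lambda r$ by (i). Hence

$$\mathbb E\,D(e\mid y_1)\le\mathbb E\sum_{i=0}^pD(y_i,y_{i+1})\le w_\lambda r+\frac{w_\lambda}{\kappa}(2\theta-r)\le w_\lambda\theta\Big(1+\frac1\kappa\Big)=w_\lambda.$$

Give $e$ level $\lambda$ and put $Y(e)=Y(g_1)$. We have just proved (i), and (3) gives (ii). □

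*Proof of Theorem 6.* Each hitting set instance has at most $kn^2$ sets. By Lemma 2, ViaRounding returns a set of size $O(\alpha\log(nk))\,c(x)$, and $\alpha=O(Ln^{2/L}/(2-t))$.

Given an arbitrary $x$, we also carry out the construction of Lemma 8 for each function. This takes deterministic polynomial time. The random choices occur only in the analysis, and an edge $f=(a,b)\notin F$ lies on a live route exactly when

$$d_{E\setminus F}(u,a)+\ell(f)+d_{E\setminus F}(b,v)\le t\ell(e).$$

If at some point no live route exists, then $F$ is a blocking set of mass below 1. Otherwise the conclusion of Lemma 8 holds, and property 3 shows that the output has stretch at most $\kappa^{L+1}$. Lemma 3 completes the proof. □

### 3.3 Arbitrary Stretch in Undirected Graphs

**Theorem 9.** *Let $G$ be undirected with lengths in $[0,\infty]$, let $t\ge1$, and let $L\ge1$ be an integer. In deterministic time polynomial in the input and $L$, we can find a common $t^{9L}$-spanner of size $O(Ln^{2/L}\log(nk))\,\mathsf{OPT}_t$.*

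For small $t$ we will use Section 3.2. For larger $t$ we use clustering, with the new parameters $\beta=\lfloor3n^{1/L}\rfloor+1$ and $\alpha=4\beta^2$.

Fix one function and a set $H\subseteq E$. An edge $f$ is *$\sigma$-spanned* if its endpoints are within $H$-distance $\sigma\ell(f)$ of each other. It is *$\sigma$-anchored* at $C\subseteq V$ if each endpoint is within $H$-distance $\sigma\ell(f)$ of $C$.

A *$(\sigma,m)$-state* for $H$ consists of a set $C$ of at most $m$ *centers* and an edge set $X$ of mass at most $m$. Every edge outside $X$ must be $\sigma$-spanned or $\sigma$-anchored at $C$.

We use the following *filtering* step twice. Given balls of finite radii $r(u)$ around some vertices $u$, scan them by increasing radius. Select a ball if it is disjoint from those already selected. Then every such $u$ is within $2r(u)$ of the center of a selected ball.

**Lemma 10.** *Let $x$ be feasible, and let $H$ contain every edge of mass at least $1/\alpha$. Given a $(\sigma,m)$-state for $H$ with $\sigma\ge1$, we can compute $O(n^2)$ sets of mass at least $1/\alpha$ with the following property. For any $H'\supseteq H$ that meets them all, we can compute a $(14t\sigma,\,3m/\beta)$-state for $H'$. Both computations take polynomial time.*

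*Proof.* **Adding centers.** Let $r(u)$ be the least radius at which the edges of $X$ touching the $H$-ball around $u$ have mass at least 1. Put $r(u)=\infty$ if there is none. Filter the balls of finite radius. An edge touches at most two disjoint balls, so at most $2m$ are selected. Add their centers to $C$, obtaining $C'$ with $|C'|\le3m$. Put $\sigma'=2t\sigma$.

We claim that every edge $e$ that is not $t\sigma$-spanned is $\sigma'$-anchored at $C'$. Let $u$ be an endpoint of $e$. If $r(u)\le t\sigma\ell(e)$, filtering supplies a nearby center.

Otherwise, by (1), some route for $e$ avoids all edges of $X$ that touch the ball of radius $t\sigma\ell(e)$ around $u$. Follow this route from $u$ to its first edge $f$ that is not $\sigma$-spanned. Such an edge exists because $e$ is not $t\sigma$-spanned. It starts inside the ball, so $f\notin X$, and therefore $f$ is $\sigma$-anchored at $C$. It follows that $d_H(u,C)\le t\sigma\ell(e)$, which proves the claim.

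**Joining pairs of centers.** Call an edge *open* if it is not $2\sigma'$-spanned. An open edge is not in $H$, so its mass is below $1/\alpha$. Assign each endpoint of an open edge to a nearest center in $C'$. By the claim, the two centers of an open edge $f$ are distinct. If $f\in H'$, they are within $H'$-distance $3\sigma'\ell(f)$.

For each pair of centers, list the open edges between them by increasing length. *Retain* the shortest prefix of mass at least $1/\alpha$, and record it as one of our sets. If there is no such prefix, retain the whole list. Each pair retains mass below $2/\alpha$.

If an open edge is not retained, then $H'$ contains an open edge of no greater length between the same centers. The former edge is therefore $5\sigma'$-spanned in $H'$.

**Reducing the number of centers.** For each center, list its retained edges by increasing length. Put into $X'$ the shortest prefix of mass at least $3\beta/\alpha$, or the whole list if there is no such prefix. Then

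$$x(X')\le3m\cdot4\beta/\alpha=3m/\beta.$$

When the prefix exists, split it into classes according to the other center of each edge. Each class has mass below $2/\alpha$. By merging classes one at a time, we form $\beta$ disjoint groups, each with mass in $[1/\alpha,3/\alpha)$. Record these groups.

Consider a retained edge $e\notin X'$ and either of its centers. This center has recorded groups, and none of their edges is longer than $e$. So it has $\beta$ distinct centers within $H'$-distance $3\sigma'\ell(e)$.

Around each center, take the smallest $H'$-ball that contains $\beta$ vertices of $C'$, if one of finite radius exists. Filtering these balls selects a set $C''$ of at most $3m/\beta$ centers. Each endpoint of $e$ is within $(\sigma'+6\sigma')\ell(e)=14t\sigma\ell(e)$ of $C''$. Thus $(C'',X')$ is the required state. □

*Proof of Theorem 9.* Suppose first that $t\ge3/2$. Start with the edges of mass at least $1/\alpha$, which have total size at most $\alpha c(x)$. For each function, $(V,\emptyset)$ is a $(1,n)$-state. Apply Lemma 10 for $L$ rounds, using one call of Lemma 2 per round for all functions together. The total size is $O(L\alpha\log(nk))\,c(x)$.

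At the end, $m=n(3/\beta)^L<1$. So there are no centers, and $x(X)<1$. By (1), every edge has a route made of $(14t)^L$-spanned edges. The stretch is at most $t(14t)^L\le t^{9L}$, since $t^7\ge14$. Every use of (1) involves an explicit set and can be tested, so Lemma 3 applies.

Now suppose $t<3/2$. Let $\phi(H)$ be the sum, over $j$, of the graphic-matroid rank of the edges of $H$ with $\ell_j=0$. This function is integral, monotone and submodular, and each single edge has value at most $k$. Every common $t$-spanner attains its maximum. By Wolsey's theorem [19], the greedy algorithm finds a maximizer $H_0$ of size at most $(1+\ln k)\mathsf{OPT}_t$.

For each function separately, contract its zero-length components and delete loops. Each such component is connected at length zero in $H_0$. Replace each remaining edge $e$ by two opposite arcs of mass $x_e$. Lemmas 7 and 8 concern one function at a time and allow parallel arcs, so they apply to these digraphs. Property (1) carries over, and a set of arcs has at most twice the mass of its underlying edges.

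The proof of Theorem 6 therefore goes through with twice the size. Together with $H_0$, its output has stretch at most $\kappa^{L+1}$. Finally,

$$t^2(2-t)-1=(t-1)(1+t-t^2)\ge0,$$

so $\kappa\le t^3$ and $\kappa^{L+1}\le t^{6L}$. □

## 4 CONCLUSION

In the all-pairs setting, one subgraph can preserve near-optimal routes for $k$ cost functions with only a logarithmic dependence on $k$ in the approximation ratio. Assume PGC and $\mathsf{NP}\ne\mathsf{ZPP}$, fix $t>1$, and allow polynomially many functions. Then the best stretch achievable with ratio $n^\delta$ is $2^{\Theta(1/\delta)}$ as $\delta\to0$. This holds in undirected graphs, and in directed graphs with positive lengths when $t<2$. In directed graphs with $t>2$, the stretch must be polynomial in $n$ once $\delta$ is small.

Three questions remain open. We do not settle the directed case $t=2$. Our directed algorithm does not allow zero lengths. Finally, our lower bounds use polynomially many functions, so a better trade-off may exist for a single function.

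## REFERENCES

[1] *Extracting Small Subgraphs in Road Networks.* Manuscript, 2023.

[2] I. Abraham, D. Delling, A. Goldberg, R. Werneck. Alternative routes in road networks. *ACM J. Exp. Algorithmics*, 2013.

[3] D. Adjiashvili, S. Stiller, R. Zenklusen. Bulk-robust combinatorial optimization. *Math. Program.*, 2015.

[4] S. Baswana, S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Struct. Algorithms*, 2007.

[5] P. Berman, A. Bhattacharyya, K. Makarychev, S. Raskhodnikova, G. Yaroslavtsev. Approximation algorithms for spanner problems and directed Steiner forest. *Inf. Comput.*, 2013.

[6] P. Chalermsook, Y. Jiang, S. Mukhopadhyay, D. Nanongkai. Shortcuts and transitive-closure spanners approximation. arXiv:2502.08032.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 1979.

[8] Y. Dodis, S. Khanna. Designing networks with bounded pairwise distance. *STOC*, 1999.

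[9] M. Elkin, D. Peleg. The hardness of approximating spanner problems. *Theory Comput. Syst.*, 2007.

[10] E. Grigorescu, N. Kumar, Y.-S. Lin. Approximation algorithms for directed weighted spanners. *APPROX*, 2023.

[11] B. Haeupler, D. E. Hershkowitz, G. Zuzic. Tree embeddings for hop-constrained network design. *STOC*, 2021.

[12] A. Kasperski, P. Zieliński. On the approximability of minmax (regret) network optimization problems. arXiv:0804.0396.

[13] D. Knuth. A generalization of Dijkstra's algorithm. *Inf. Process. Lett.*, 1977.

[14] H. Le, S. Solomon, C. Than, C. Tóth, T. Zhang. Towards instance-optimal Euclidean spanners. *FOCS*, 2024.

[15] D. Moshkovitz. The Projection Games Conjecture and the NP-hardness of ln n-approximating Set-Cover. *Theory of Computing*, 2015.

[16] D. Moshkovitz, R. Raz. Two-query PCP with subconstant error. *J. ACM*, 2010.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

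[18] D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.

[19] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## A MISSING PROOF FROM SECTION 3.1

*Proof of Lemma 5.* **Completeness.** Fix a labeling of value 1. Let $H$ contain all edges that are not items, and all items $(u,a,i,i')$ in which $a$ is the label of $u$. Then $|H|\le B$.

Consider a function without a collision, before its zeros are replaced. In a gadget that chose $w$, the lane given by the label of $w$ has an item of $H$ in every slot. So $H$ crosses every gadget within $t'$ times its nominal length. This also holds at depth 0.

Every item of finite length is joined by zero-length edges to the terminals of a gadget whose nominal length equals the item's length. The item therefore has stretch at most $t'$. Replacing the zeros adds at most $(t-t')\nu_{\min}$ to a simple path, so the stretch stays at most $t$. All other edges belong to $H$.

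**Soundness.** Put $R=\mu/\sqrt s\ge1$. Fix $H$ with at most $\mu^3B/(2\sqrt s)=\mu^2R|U|q^2$ edges. We show that one random function gives $H$ stretch at least $\rho^L$ with probability at least $1/2$. A union bound over the $2^{|E|}$ subgraphs then proves the lemma, since $k=|E|+1$. We need only lower bounds on distances in $H$, so we may keep the zero lengths.

The *list* of $(u,i,i')$ is $\{a:(u,a,i,i')\in H\}$. A list is *heavy* if it has more than $R$ elements. The average list has at most $\mu^2R$ elements, so at most a $\mu^2$ fraction of lists are heavy. The *projected list* of a slot is the image of its chosen list under $\pi_{uw}$. It is the set of lanes in which $H$ has an item at that slot.

For $w\in W$, let $P(w)$ be the maximum, over $b$, of the probability that a slot chooses a non-heavy list whose projection contains $b$. Label $w$ by a maximizing $b$. Label $u$ by choosing $(i,i')$ uniformly and then a uniform element of its list, or arbitrarily if the list is empty. In expectation this satisfies at least an $\mathbb E_wP(w)/R$ fraction of the edges. Hence

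$$\mathbb E_w[R\,P(w)]\le sR^2=\mu^2.$$

Call $w$ *good* if $RP(w)\le\mu$ and a slot at $w$ chooses a heavy list with probability at most $\mu$. By biregularity and Markov's inequality, $w$ is good with probability at least $1-2\mu$. Given a good $w$:

- a projected list contains a fixed $b$ with probability at most $\mu+P(w)\le2\mu$;
- the projected lists of two slots intersect with probability at most $2\mu+RP(w)\le3\mu$.

Imagine that every slot has private copies of its items. This changes nothing unless there is a collision. Call a gadget of depth $d$ and nominal length $\nu$ *slow* if every $H$-path across it has length at least $\rho^d\nu$. We prove by induction that a gadget is slow with probability at least $1-3\mu$. This is clear at depth 0. At positive depth, it suffices to bound the failure probability by $\mu$ given a good $w$.

In (a), fix a lane $b$. Call a slot *spoiled* if its projected list contains $b$ or its subgadget in lane $b$ is not slow. Slots are spoiled independently, each with probability at most $5\mu$. By Hoeffding's inequality, more than $10\mu h$ are spoiled with probability at most $e^{-\mu^2h}\le\mu/N$. So with probability at least $1-\mu$, crossing any lane costs at least

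$$(1-10\mu)h\cdot\rho^{d-1}\,t'\nu/h=\rho^d\nu.$$

A simple path across the gadget stays in one lane, so the gadget is slow.

In (b), group the slots into $h/2$ consecutive pairs. Call a pair *spoiled* if its projected lists intersect or one of its two subgadgets is not slow. Pairs are spoiled independently, each with probability at most $9\mu$. More than a $10\mu$ fraction are spoiled with probability at most $e^{-\mu^2h}\le\mu$.

A path passes the slots in order, using an item or the subgadget at each. If it uses items in both slots of a pair, then these items lie in the same lane, so the projected lists intersect. The path therefore crosses a slow subgadget in every unspoiled pair. Its length is at least

$$(1-10\mu)\frac h2\cdot\rho^{d-1}\,t'\nu/h=\rho^d\nu.$$

This completes the induction.

Finally, the top item lies in $H$ with probability at most $\mu^2R/|\Sigma|\le\mu^2Rs\le\mu$. So with probability at least $1-5\mu\ge1/2$, there is no collision, the skeleton is slow, and the top item is missing from $H$. The endpoints of this item are then at distance at most 1 in $G$ and at least $\rho^L$ in $H$. □
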